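\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Sub-logarithmic Connectivity\\
in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the broadcast congested clique, each of the $n$ nodes of a graph knows its
own neighbors and may, once per round, show a message of $O(\log n)$ bits to
everybody. Jurdzi\'nski and Nowicki proved that in this model a spanning forest
can be found deterministically in $O(s+\log_s n)$ rounds for every integer
$s\ge 2$, and hence in $O(\log n/\log\log n)$ rounds.

We give a simpler, self-contained proof of this bound by means of a simpler
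algorithm. Nodes are deactivated individually, which takes one bit each, and
the merging step only compares node identifiers. Components need neither
degrees nor an ordering. The analysis is a single induction whose step rests on
a chain of three inequalities.
\end{abstract}

\section{Introduction}

The congested clique is a model of distributed computing in which all pairs of
nodes can talk directly, so that the only obstacle to a fast algorithm is the
small size of messages. In its \emph{unicast} variant a node may prepare a
separate message for every recipient. In its \emph{broadcast} variant, which is
the subject of this paper, all recipients get the same message.

Bor\r{u}vka's algorithm finds connected components in $O(\log n)$ broadcast
rounds. Jurdzi\'nski and Nowicki~\cite{JN17} showed that this is not optimal.
Our aim is to prove their bound by an argument hardly longer than the analysis
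of Bor\r{u}vka's algorithm.

\subsection{The model}

There are $n\ge 2$ nodes, which work in synchronous rounds. In a round, every
node performs arbitrary local computation and broadcasts one message, which
reaches all nodes together with the identity of its sender. The \emph{bandwidth},
i.e., the maximum length of a message, is $O(\log n)$ bits unless we say
otherwise. All algorithms in this paper are deterministic.

\paragraph{Graph problems in the broadcast congested clique}
The input is an undirected graph $G(V,E)$ on the set of nodes. We identify nodes
with their IDs, so $V=\{1,\ldots,n\}$. At the start, a node $v$ knows $n$, its
own ID and the set $N(v)$ of its neighbors in $G$. In the \emph{spanning forest}
problem, all nodes must output the same forest, made of one spanning tree for
each connected component of $G$. Such a forest also solves the \emph{connected
components} problem.

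\paragraph{Complexity measures}
We count rounds in the worst case. For larger bandwidths we also count the bits
broadcast by a single node during the whole execution.

\subsection{Related work}

The congested clique goes back to Lotker et al.~\cite{LPPP05}. For the broadcast
variant, Montealegre and Todinca~\cite{MT16} gave a spanning forest algorithm
with $\lceil 1/\varepsilon\rceil$ rounds and bandwidth
$O(n^{\varepsilon}\log n)$. Pai and Pemmaraju~\cite{PP20} proved that
deterministic connectivity takes $\Omega(\log n)$ rounds with one-bit messages.

The bound $O(s+\log_s n)$ is Theorem~2 of Jurdzi\'nski and Nowicki~\cite{JN17};
see also~\cite{JN17ba}. Their algorithm runs $O(\log_s n)$ phases of constant
length, followed by a \emph{playoff} in which deactivated nodes reveal their few
remaining connections. In each phase, the current components are given degrees
and are ordered by them. Components then attach to their largest neighbors, with
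a separate rule for local maxima. Finally, the degrees are recomputed and
components of small degree are deactivated. Progress is measured through the
sinks of an auxiliary acyclic digraph with two types of edges.

The same authors used a related two-stage merging step in the unicast
model~\cite[Fact~2]{JN18}, and Nowicki~\cite[Lemma~4.2]{Now21} gave it a
particularly short form. There, every node picks its neighbor of highest degree,
and then picks a neighbor which did not pick it. Considering the node of highest
degree in a resulting component shows that each node of degree $\delta$ lands in
a component of size greater than $\delta$. These statements concern a single
step which starts from singletons. They are the closest predecessors of our
Proposition~\ref{p:merge}.

\subsection{Our results}

We prove that, for every integer $s\ge2$, a spanning forest can be computed in
$3\lfloor\log_s n\rfloor+s+2$ rounds of the broadcast congested clique
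(Theorem~\ref{t:main}). This is the full bound of~\cite[Theorem~2]{JN17},
obtained with a different algorithm, and both corollaries drawn from it
in~\cite{JN17} follow. The proof uses no earlier result. We do not treat the
separate results of~\cite{JN17} on the model in which a node may send two
different messages per round.

Several ingredients are borrowed. The division into phases and a playoff is
from~\cite{JN17}. Merging in two stages and examining an extremal node is
from~\cite{JN17,JN18,Now21}. Attaching to the smallest label is a standard
device of parallel connectivity algorithms, see~\cite{LT19}. A node which leaves
the computation on its own, keeping one edge to each adjacent cluster, appears
in the randomized spanner construction of Baswana and Sen~\cite{BS07}.

Our contribution is to deactivate \emph{single nodes before} merging, rather
than whole components after it, and to let deactivated nodes go on attaching
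themselves to active ones. Then \emph{every} active node has neighbors in many
large components, so it no longer matters which of them collects its neighbors.
This has three consequences.
\begin{itemize}[noitemsep]
\item The ordering by degree, on which the merging steps
of~\cite{JN17,JN18,Now21} all rely, is not needed. No degree is ever
transmitted.
\item The merging step does not look at components. It is the same operation on
the input graph in every phase, so it needs no graph of components, local maxima
or auxiliary digraph.
\item Every component which contains an active node is large. There is no second
case of components made of small-degree parts, and hence no recomputation of
degrees and no argument that degrees are monotone.
\end{itemize}

\section{Graph terminology and a tool for merging}

A node $v$ \emph{announces} an edge $\{v,u\}\in E$ by broadcasting the ID of
$u$. At any moment of an execution, a \emph{component} is the node set of a
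connected component of the graph on $V$ formed by the edges announced so far.
Thus all nodes know the components, and components can only merge over time.
We write ``connected component of $G$'' when we mean the input graph.

\paragraph{A tool for merging}
Let $A\subseteq V$ be a set which is known to all nodes and contains no isolated
node of $G$. Algorithm~\ref{a:merge} lets every node point to its smallest
neighbor in $A$. Then every node of $A$ attaches itself to the neighbor with the
smallest pointer. The second round is well defined, since each $v\in A$ has a
neighbor and all its neighbors have broadcast a pointer.

\begin{algorithm}[H]
\caption{Merge$(A)$}\label{a:merge}
\begin{algorithmic}[1]
\State \textbf{Round 1:} each $u\in V$ with a neighbor in $A$ announces
$\{u,p(u)\}$, where $p(u)=\min\,(N(u)\cap A)$
\State \textbf{Round 2:} each $v\in A$ announces $\{v,q(v)\}$, where $q(v)$ is a
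node $u\in N(v)$ minimizing $p(u)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:merge}
Let $K$ be a component which intersects $A$ at the end of Merge$(A)$, and let
$x=\min\,(K\cap A)$. Then $N(x)\subseteq K$, whichever edges were announced
before Merge$(A)$.
\end{proposition}

\begin{proof}
For every $u\in N(x)$ we have
\[
x\;\le\;p(q(x))\;\le\;p(u)\;\le\;x .
\]
The first inequality holds because announced edges join $x$ to $q(x)$ and $q(x)$
to $p(q(x))$, so that $p(q(x))\in K\cap A$. The second is the choice of $q(x)$.
The third holds because $x\in N(u)\cap A$. Hence $p(u)=x$, which means that $u$
has announced the edge $\{u,x\}$.
\end{proof}

\section{Connected components in the broadcast congested clique}

We first recall what Bor\r{u}vka's method achieves in this model. Then we
present the faster algorithm and its analysis.

\subsection{Bor\r{u}vka's algorithm}

Suppose that in each round every node announces an edge leaving its component,
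if it has one. After $i$ rounds, each component with an outgoing edge has at
least $2^i$ nodes, so $O(\log n)$ rounds suffice. If every node announces edges
to up to $s$ different components in each phase, as in~\cite{MT16}, then $2^i$
improves to $s^i$. However, a phase now lasts $s$ rounds. The task is to keep
the growth rate $s^i$ while paying these $s$ rounds only once.

\subsection{Connected components algorithm}

Initially all nodes are \emph{active}. At the start of a phase, an active node
$v$ groups its active neighbors by their components and puts one node of each
group into a set $S_v$. (The component of $v$ is treated like any other.) If
$|S_v|<s$, then $v$ is \emph{deactivated}. Its set $S_v$ never changes again,
and the edges from $v$ to $S_v$ wait for the playoff. The phase ends with a call
to Merge for the set of nodes which are still active. Note that all nodes,
active or not, take part in the first round of Merge. In
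Algorithm~\ref{a:forest}, $A_i$ is the set of nodes active after phase $i$.

\begin{algorithm}[H]
\caption{SpanningForest$(s)$}\label{a:forest}
\begin{algorithmic}[1]
\State $A_0\gets V$, \quad $k\gets\lfloor\log_s n\rfloor+1$
\For{$i=1,\ldots,k$}
  \For{each $v\in A_{i-1}$, locally}
    \State $S_v\gets$ one node of $C\cap N(v)\cap A_{i-1}$ for each component
    $C$ where this set is nonempty
  \EndFor
  \State \textbf{Round 1:} each $v\in A_{i-1}$ broadcasts one bit, telling
  whether $|S_v|\ge s$
  \State $A_i\gets\{v\in A_{i-1} : |S_v|\ge s\}$
  \State \textbf{Rounds 2 and 3:} Merge$(A_i)$
\EndFor
\State \textbf{Playoff ($s-1$ rounds):} each $v\in V$ announces the edges
$\{v,w\}$ for $w\in S_v$, one per round
\State all nodes compute a spanning forest of the graph of announced edges, by
the same fixed rule
\end{algorithmic}
\end{algorithm}

The calls to Merge are legal: $A_i$ is known to all nodes after Round~1, and
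each of its elements has at least $s$ neighbors.

\begin{theorem}\label{t:main}
For every integer $s\ge2$ and every $n$-node graph, Algorithm~\ref{a:forest}
computes a spanning forest in $3\lfloor\log_s n\rfloor+s+2=O(s+\log_s n)$ rounds
of the broadcast congested clique.
\end{theorem}

\begin{proof}
\textbf{Number of rounds.} We show by induction on $i=0,\ldots,k$ that
\begin{equation}\label{e:inv}
\text{after $i$ phases, every component which intersects $A_i$ has at least
$s^i$ nodes.}
\end{equation}
This is clear for $i=0$. For $i\ge1$, let $K$ be such a component. By
Proposition~\ref{p:merge}, $K$ contains all neighbors of some $x\in A_i$. As $x$
stayed active, it has $s$ neighbors in $A_{i-1}$ which were in distinct
components after $i-1$ phases. Each of those components has at least $s^{i-1}$
nodes by induction, and all of them are subsets of $K$. Hence $|K|\ge s^i$.

Since $s^k>n$, statement~\eqref{e:inv} gives $A_k=\emptyset$. So every node $v$
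is deactivated in some phase and enters the playoff with $|S_v|\le s-1$.
Therefore $s-1$ rounds are enough for the playoff, and the whole algorithm takes
$3k+s-1=3\lfloor\log_s n\rfloor+s+2$ rounds. Each message is one bit or one ID.

\smallskip\noindent
\textbf{Correctness.} Take an edge $\{u,v\}\in E$, where $v$ is deactivated in
phase $i$ and $u$ is not deactivated earlier. Then $u\in N(v)\cap A_{i-1}$, so
the final set $S_v$ contains a node $w$ from the component of $u$. The edge
$\{v,w\}$ is announced in the playoff, after which $u$ and $v$ are in one
component. As all announced edges belong to $E$, the final components are
exactly the connected components of $G$. A spanning forest of the graph of
announced edges is thus a spanning forest of $G$.
\end{proof}

For $s=1+\lceil\sqrt{\log_2 n}\,\rceil$, both $s$ and $\log_s n$ are
$O(\log n/\log\log n)$. This gives the first of the two corollaries
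from~\cite{JN17}.

\begin{corollary}
A spanning forest and the connected components of an $n$-node graph can be
computed deterministically in $O(\log n/\log\log n)$ rounds of the broadcast
congested clique.
\end{corollary}

Now let the bandwidth be $d\log n$ and take $s=d$. The playoff then fits into
$O(1)$ rounds. A node broadcasts at most one bit and two IDs in each of the
$\lfloor\log_d n\rfloor+1$ phases, and at most $d-1$ IDs in the playoff. This
gives the second corollary.

\begin{corollary}
For every integer $d$ with $2\le d\le n$, a spanning forest can be computed
deterministically in $O(\log_d n)$ rounds of the broadcast congested clique with
bandwidth $d\log n$, with each node broadcasting $O((d+\log_d n)\log n)$ bits in
total.
\end{corollary}

\section{Conclusions}

The $O(s+\log_s n)$ bound of Jurdzi\'nski and Nowicki follows from the size
invariant of Bor\r{u}vka's algorithm, with $s$ in place of $2$, once that
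invariant is required only of components which contain an active node. The
argument does not improve the asymptotic bound, and it uses the freedom to
announce edges regardless of their weights. It therefore does not settle two
questions asked in~\cite{JN17} about the broadcast congested clique: whether
$o(\log n/\log\log n)$ rounds suffice for connected components, and whether
$o(\log n)$ rounds suffice for a minimum spanning forest.

\begin{thebibliography}{9}

\bibitem{BS07}
S.~Baswana and S.~Sen.
A simple and linear time randomized algorithm for computing sparse spanners in
weighted graphs.
\emph{Random Structures \& Algorithms}, 30(4):532--563, 2007.

\bibitem{JN17}
T.~Jurdzi\'nski and K.~Nowicki.
MSF and connectivity in limited variants of the congested clique.
arXiv:1703.02743, 2017.

\bibitem{JN17ba}
T.~Jurdzi\'nski and K.~Nowicki.
Brief announcement: On connectivity in the broadcast congested clique.
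In \emph{DISC 2017}, LIPIcs 91, pages 54:1--54:4.

\bibitem{JN18}
T.~Jurdzi\'nski and K.~Nowicki.
MST in $O(1)$ rounds of congested clique.
In \emph{SODA 2018}. Numbering as in arXiv:1707.08484.

\bibitem{LT19}
S.~C. Liu and R.~E. Tarjan.
Simple concurrent labeling algorithms for connected components.
In \emph{SOSA 2019}. arXiv:1812.06177.

\bibitem{LPPP05}
Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg.
Minimum-weight spanning tree construction in $O(\log\log n)$ communication
rounds.
\emph{SIAM Journal on Computing}, 35(1):120--131, 2005.

\bibitem{MT16}
P.~Montealegre and I.~Todinca.
Brief announcement: Deterministic graph connectivity in the broadcast congested
clique.
In \emph{PODC 2016}. arXiv:1602.04095.

\bibitem{Now21}
K.~Nowicki.
A deterministic algorithm for the MST problem in constant rounds of congested
clique.
In \emph{STOC 2021}. Numbering as in arXiv:1912.04239.

\bibitem{PP20}
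S.~Pai and S.~V. Pemmaraju.
Connectivity lower bounds in broadcast congested clique.
In \emph{FSTTCS 2020}. arXiv:1905.09016.

\end{thebibliography}

\end{document}
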